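# Bounding the Dual Variables of Non-Convex Quadratic Programs via Least Squares on a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-convex quadratic program (QP) can be written as a mixed-integer linear program once a bound on its dual variables is known. Xia, Vera, and Zuluaga obtained such a bound from the Hoffman constant of the feasible set. We give a short proof of their theorem. We minimize the residual of the Karush-Kuhn-Tucker (KKT) conditions over the simplex of multipliers that obey the bound, and then add two relations to see that the residual is zero. The proof uses no perturbation or limiting argument, and it does not call on the KKT theorem, Farkas' lemma, linear programming duality, or a separation theorem. We also show that a condition on the norms, implicit in the original proof, is necessary. The new proof therefore covers every choice of norms for which the statement is true.

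## 1 Introduction

*Quadratic programming* (QP) asks for the minimum of a quadratic function over a polyhedron. Without convexity the problem is NP-hard (Pardalos and Vavasis 1991). One way to solve it globally is to search among its KKT points, on which the objective agrees with a linear function (Giannessi and Tomasin 1973). If the variables can be bounded, this search is a *mixed-integer linear program* (MILP). The obstacle is that the dual variables may be unbounded even when the feasible set is a polytope.

The main theorem of Xia et al. (2020, Thm. 1) removes this obstacle. It gives an explicit number $M$, in terms of the error bound of Hoffman (1952), such that at some optimal KKT point the multipliers of the sign constraints sum to at most $M$.

In this paper, we give a simpler proof of that theorem (see Sec. 2.2). The original proof obtains multipliers from the KKT theorem and then shows that they are small. We impose the bound first, which confines the candidates to a simplex, and choose the candidate with the least KKT residual. The gradient of the residual at this candidate satisfies the equality constraints of the QP. Applying the Hoffman bound to this one point shows that the residual vanishes.

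We briefly review the closest earlier work. For QP, Chen and Burer (2012) bound the dual variables under an interior point assumption, and Gondzio and Yıldırım (2018) derive tighter bounds when the feasible set is the standard simplex. In variational analysis, it is known that an error bound yields a multiplier whose norm is at most the error bound constant times a Lipschitz constant of the objective (see Gfrerer and Ye 2016, Thm. 3; Jourani and Silva 2018, Sec. 3; Mohammadi and Mordukhovich 2020, Thm. 7.3 and Cor. 7.5). Our contribution is thus the argument, and we claim no novelty for the bound.

The argument also has antecedents. Inequality (8) below is the linear case of the exact penalty estimate of Clarke (1983, Prop. 2.4.3), and Xia et al. (2020) use a quadratic version of it. Minimizing a least-squares residual is a classical way to prove Farkas' lemma (see, e.g., Dax 1997). Finally, problem (6) is the dual of a direction-finding subproblem of the kind used in linearization and minimax algorithms (cf. Lukšan 1984, Pshenichnyj 1994). No result of these works is used in the proof.

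Section 2 states and proves the theorem, determines the admissible norms, and compares the proof with earlier ones. Section 3 concludes.

## 2 Proof approach for non-convex QPs

Given a symmetric matrix $H\in\mathbb R^{n\times n}$, and $f\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, the problem of interest is

$$
\text{QP:}\qquad \min_{x\in F}\ \tfrac12x^\top Hx+f^\top x,\qquad F:=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}. \tag{1}
$$

We write $e$ for the all-ones vector, and $y^-$ for the vector with entries $\max\{0,-y_i\}$.

### 2.1 Mixed-integer linear programming reformulation

A *KKT point* of QP is a triple $(x,\mu,\lambda)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^n$ with

$$
Hx+f+A^\top\mu-\lambda=0,\qquad x^\top\lambda=0,\qquad x\in F,\qquad\lambda\ge0. \tag{2}
$$

It is *optimal* if $x$ is a global minimizer of (1). Multiplying the first equation in (2) by $x^\top$ shows that the objective of QP equals $\frac12(f^\top x-b^\top\mu)$ at every KKT point.

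Suppose that $x\le U$ for all $x\in F$. The MILP of Xia et al. (2020) minimizes this linear function subject to (2), with $x^\top\lambda=0$ replaced by

$$
x_j\le U_jz_j,\qquad\lambda_j\le M(1-z_j),\qquad z_j\in\{0,1\},\qquad j=1,\dots,n.
$$

Its feasible triples $(x,\mu,\lambda)$ are exactly the KKT points with $\lambda\le Me$. Hence it solves QP whenever some optimal KKT point has $e^\top\lambda\le M$.

### 2.2 Bounding the dual variables

In general, no bound holds for all optimal KKT points.

**Example 1.** Let $H=0$, $f=(0,1)^\top$, $A=[1\ \ 1]$, and $b=0$. Then $F=\{0\}$, and the KKT points are given by $x=0$ and $\lambda=(\mu,1+\mu)^\top$ for arbitrary $\mu\ge0$.

To bound a suitable choice of multipliers, fix two norms $\|\cdot\|_\alpha$ and $\|\cdot\|_\beta$ on $\mathbb R^n$.

**Definition 1.** For $F\neq\emptyset$, the *Hoffman constant* $\mathcal H_{A,b}$ is the least non-negative number such that each $y\in\mathbb R^n$ with $Ay=b$ admits an $x\in F$ with

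$$
\|x-y\|_\alpha\le\mathcal H_{A,b}\,\|y^-\|_\beta. \tag{3}
$$

Hoffman (1952) showed that this number is finite. It is part of the statement of the theorem, and we use nothing about it except (3).

**Definition 2.** The *dual norm* of $\|\cdot\|_\alpha$ is $\|g\|_\alpha^*:=\max\{g^\top z:\|z\|_\alpha\le1\}$. In particular, $g^\top z\le\|g\|_\alpha^*\|z\|_\alpha$ for all $g,z\in\mathbb R^n$.

In this section we assume that

$$
\|v\|_\beta\le\|e\|_\beta\,\|v\|_\infty\qquad\text{for all }v\ge0. \tag{4}
$$

This holds for every monotone norm, including all $\ell_p$ norms. Xia et al. (2020) do not state (4), but they use it to obtain their inequality (11). Section 2.3 shows that the theorem is false for every norm that violates (4).

Besides the existence of minimizers on compact sets, the proof needs one fact from calculus:

$$
\begin{gathered}
\text{if $z^*$ minimizes a differentiable function $\varphi$ over a convex set $C$,}\\
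\text{then $z^*$ also minimizes $z\mapsto\nabla\varphi(z^*)^\top z$ over $C$.}
\end{gathered} \tag{5}
$$

Indeed, for $z\in C$ the function $t\mapsto\varphi(z^*+t(z-z^*))$ on $[0,1]$ is least at $t=0$. So its derivative there, $\nabla\varphi(z^*)^\top(z-z^*)$, is non-negative.

**Theorem 1** (cf. Xia et al. 2020, Thm. 1). *Suppose that $F$ is non-empty and bounded and that (4) holds. Put $\kappa:=\max\{\|Hx\|_\alpha^*:x\in F\}$, and let*

$$
M\ge(\kappa+\|f\|_\alpha^*)\,\mathcal H_{A,b}\,\|e\|_\beta.
$$

*Then QP has an optimal KKT point $(x^*,\mu^*,\lambda^*)$ with $e^\top\lambda^*\le M$. Moreover, $x^*$ can be any optimal solution of QP.*

*Proof.* Let $x^*$ be any minimizer of (1) over the compact set $F$, and let $g:=Hx^*+f$. Let $P$ be the orthogonal projector onto $\ker A$, and let $\lambda^*$ minimize

$$
\varphi(\lambda):=\tfrac12\|P(\lambda-g)\|_2^2+\lambda^\top x^*
\quad\text{over the simplex}\quad
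\Delta:=\{\lambda\ge0:e^\top\lambda\le M\}. \tag{6}
$$

Put $d:=P(\lambda^*-g)$ and $y:=\nabla\varphi(\lambda^*)=x^*+d$. By (5),

$$
y^\top\lambda^*=\min_{\lambda\in\Delta}y^\top\lambda=-M\|y^-\|_\infty. \tag{7}
$$

Since $Ad=0$, we have $Ay=b$, so some $x\in F$ satisfies (3). By (5) applied to QP, $g^\top x^*\le g^\top x$. Together with (4) and $\|g\|_\alpha^*\le\kappa+\|f\|_\alpha^*$, this gives

$$
-g^\top d=g^\top(x^*-y)\le g^\top(x-y)\le\|g\|_\alpha^*\,\mathcal H_{A,b}\,\|y^-\|_\beta\le M\|y^-\|_\infty. \tag{8}
$$

Adding (7) and (8), and using $P=P^\top P$, we obtain

$$
0\ \ge\ y^\top\lambda^*-g^\top d\ =\ (x^*)^\top\lambda^*+(\lambda^*-g)^\top d\ =\ (x^*)^\top\lambda^*+\|d\|_2^2.
$$

Both terms on the right are non-negative, so $(x^*)^\top\lambda^*=0$ and $d=0$. The latter says that $\lambda^*-g$ is orthogonal to $\ker A$; that is, $\lambda^*-g=A^\top\mu^*$ for some $\mu^*\in\mathbb R^m$. As $\lambda^*\in\Delta$, the triple $(x^*,\mu^*,\lambda^*)$ satisfies (2) and $e^\top\lambda^*\le M$. ∎

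The original statement assumes a strict inequality for $M$ and asserts the existence of one optimal KKT point, so it is contained in Theorem 1.

**Example 2** (Example 1 revisited). Take both norms to be $\|\cdot\|_\infty$. The solutions of $Ay=b$ are $y=(s,-s)^\top$, so $\mathcal H_{A,b}=1$. Also $\kappa=0$ and $\|f\|_\alpha^*=\|f\|_1=1$. Theorem 1 allows $M=1$, which is exactly the least value of $e^\top\lambda=1+2\mu$ over the KKT points.

### 2.3 Choice of the norms

We now show that assuming (4) loses nothing. This section is not needed for the proof of Theorem 1.

**Proposition 1.** *Let $\|\cdot\|_\alpha$ be any norm on $\mathbb R^n$, and let $\|\cdot\|_\beta$ violate (4). Then there are an instance of QP with $F$ non-empty and bounded, and a number $M>(\kappa+\|f\|_\alpha^*)\mathcal H_{A,b}\|e\|_\beta$, such that every optimal KKT point has $e^\top\lambda>M$.*

*Proof.* Let $\theta:=\max\{\|v\|_\beta:0\le v\le e\}$. Since (4) fails, $\theta>\|e\|_\beta$. By convexity the maximum is attained at some $u\in\{0,1\}^n$, and $u\notin\{0,e\}$. Let $w$ be the positive multiple of $e-u$ with $\|w\|_\beta=\theta$, and put $p:=u-w$. Choose $A\in\mathbb R^{n\times n}$ with kernel spanned by $p$, and let $b:=Aw$.

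The solutions of $Ay=b$ are the points $y(s)=su+(1-s)w$ with $s\in\mathbb R$. As $u$ and $w$ have disjoint supports, $F=\{y(s):0\le s\le1\}$. If $s$ is at distance $t$ from $[0,1]$, then $\|y(s)^-\|_\beta=t\theta$, and $y(s)$ is at $\alpha$-distance $t\|p\|_\alpha$ from $F$. Hence $\mathcal H_{A,b}=\|p\|_\alpha/\theta$.

Let $H=0$, and choose $f$ with $\|f\|_\alpha^*=1$ and $f^\top p=\|p\|_\alpha$. The only optimal solution is $y(0)=w$. At an optimal KKT point, $\lambda$ vanishes on the support of $w$, so

$$
e^\top\lambda=p^\top\lambda=p^\top(f+A^\top\mu)=\|p\|_\alpha.
$$

On the other hand,

$$
(\kappa+\|f\|_\alpha^*)\,\mathcal H_{A,b}\,\|e\|_\beta=\|p\|_\alpha\,\|e\|_\beta/\theta<\|p\|_\alpha.
$$

Any $M$ strictly between these two numbers has the required property. ∎

**Remark 1.** Every norm satisfies $\|v\|_\beta\le\theta\|v\|_\infty$ for $v\ge0$. Thus Theorem 1 holds for arbitrary norms, with the same proof, if $\|e\|_\beta$ is replaced by $\theta$. The instance above attains the resulting bound.

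### 2.4 Proof comparison

The proof of Xia et al. (2020) has five steps:

1. It forms a second non-convex QP, with constraints $x\ge-te$ and $0\le t\le\delta$ and a penalty term $Mt$.
2. It shows by a recession cone argument that this problem has a solution.
3. It applies the KKT theorem to this problem.
4. It uses (3) to compare the quadratic objective at two points. One of them may lie outside $F$, so an enlarged constant $\kappa_\delta$ appears.
5. It uses $\kappa_\delta\to\kappa$ as $\delta\to0$ to conclude that $t=0$.

In Section 2.2, the objective enters only through its gradient at $x^*$. Step 4 becomes the single line (8), and steps 1, 2, 3, and 5 are replaced by (6), (7), and one addition.

The general results cited in Section 1 rest on the calculus of subdifferentials and normal cones. For instance, Jourani and Silva (2018) combine Clarke's exact penalization with convex subdifferential calculus. The shortest specialization of that approach to QP that we know runs as follows. One proves (8) for every $y=x^*+d$ with $Ad=0$, and deduces that $(x^*,0)$ solves

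$$
\min\{g^\top y+Mt: Ay=b,\ y\ge-te,\ t\ge0\}.
$$

One then forms the dual linear program and invokes strong duality and complementary slackness. That argument is also brief, but it needs all of (8) and leaves the existence of the multipliers to the duality theorem.

The proof in Section 2.2 constructs the multipliers directly. The delicate step in the usual proofs of duality and Farkas' lemma is that a finitely generated cone is closed. That step does not arise here, because the bound $e^\top\lambda\le M$ already makes the set of candidates compact.

## 3 Conclusion

The dual bound behind the MILP reformulation of non-convex QP follows from one minimization over a simplex and one use of the Hoffman inequality. The proof gives the existence of the multipliers and their bound together, at every optimal solution, and for exactly those norms for which the bound is valid. It also gives a way to compute them: for a given optimal $x^*$, every solution of the convex problem (6) is such a multiplier.
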